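# Privacy Amplification by Weighted Sampling without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized differential privacy (PDP) is often obtained by keeping each record independently with its own probability and running a standard private mechanism on the survivors. The number of survivors is random, and Dong and Ge (2026) fill the gaps with placeholders. We ask what happens if the sampling is instead stopped when exactly $m$ records have been kept. This yields priority sampling or, in its memoryless form, ordinary weighted sampling without replacement.

We show that both samplers amplify privacy almost exactly as independent sampling does. A user included with probability $p\le 1/2$ receives the standard amplification guarantee for rate $p/(1-p)$, and no guarantee for a rate below $p$ is possible. This holds for all weights, sample sizes and privacy parameters, under both the bounded and the unbounded neighboring relation, and even when the weights depend on the private records.

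We also determine the exact amplification of every public fixed-size design in the bounded setting. The formula shows that some correction to $p$ is necessary for both samplers. It also shows that the analogous sampler with Gaussian noise can exceed $p$ by the largest factor possible for any design.

## 1 Introduction

Running a private algorithm on a secret random sample improves its privacy. If each record is kept independently with probability $p$, a $(\tau,\delta)$-differentially private (DP) mechanism becomes

$$\big(\log(1+p(e^\tau-1)),\ p\delta\big)\text{-DP}. \tag{1}$$

The same formula holds for a uniform sample of fixed size (Balle et al., 2018).

In *personalized differential privacy*, each user $i$ has a budget $\varepsilon_i$. Formula (1) suggests a general way to honor these budgets, which is to sample each user at a different rate (Jorgensen et al., 2015). There are two settings.

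- **Bounded PDP.** The set of users is public, and neighboring datasets differ in one user's record.
- **Unbounded PDP.** Neighboring datasets differ in the presence of one user.

Many statistical estimators expect a sample of known size, which independent sampling does not provide. Dong and Ge (2026) meet this difficulty in Gaussian mean estimation. They observe that the coupling behind (1) is hard to construct when the size is fixed and the rates are unequal. Their solution, *diffusion*, samples independently and replaces every discarded record by a placeholder. They then modify the steps of their range estimator to handle the placeholders and the secret number of genuine records.

There is an obvious alternative. Diffusion keeps user $i$ when an independent uniform variable $U_i$ falls below a rate $w_i$. Multiply all rates by a common factor, and raise this factor from zero until exactly $m$ users are kept. The result is *priority sampling*. With exponential variables in place of uniform ones, it is *successive sampling*: draw $m$ users one at a time, each with probability proportional to weight among those remaining. This is the usual meaning of weighted sampling without replacement. Either sampler can feed an unmodified estimator, so we ask:

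*Does diffusion still amplify privacy when it is stopped at a fixed sample size?*

The danger is that the records of other users carry information about when the process stopped, and hence about whether user $i$ was kept. A private mechanism can reveal a great deal about those records in aggregate.

We measure amplification by the *effective rate* $q^*$, the smallest number that can replace $p$ in (1) for all mechanisms. Our results are as follows.

**The bounded PDP setting.**

*Lower bound.* We first compute the effective rate of an arbitrary design.

**Theorem 1** (Informal, see Theorem 4). *For every public fixed-size design, a user included with probability $p$ has $p\le q^*\le e^{(m-1)\tau}p$. We have $q^*=p$ if and only if the user's inclusion is nonpositively correlated with every increasing function of the rest of the sample.*

Both of our samplers can violate this condition, so (1) is false for them (Proposition 1). Moreover, the choice of noise matters. Successive sampling selects the $m$ largest log-weights after adding Gumbel noise. With Gaussian noise instead, $q^*/p$ can be arbitrarily close to $e^{(m-1)\tau}$ (Proposition 2).

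*Upper bound.* Our main result is that the loss is of lower order for the two standard samplers.

**Theorem 2** (Informal, see Theorem 5). *For successive sampling and priority sampling with arbitrary weights, and for every $m$ and $\tau$,*

$$p\ \le\ q^*\ \le\ \frac{p}{1-p\min\{1,e^\tau-1\}}\ \le\ \frac{p}{1-p}.$$

For example, a user sampled with probability $1\%$ has effective rate at most $1.011\%$. The last bound does not involve $\tau$, so it applies to the entire $(\tau,\delta)$ curve of a mechanism at once. The theorem also covers weights that depend on the user's own record, with $p$ the larger of the user's inclusion probabilities in the two datasets.

**The unbounded PDP setting.** Adding a user now changes the inclusion probabilities of everyone else. The same bounds hold nevertheless, and in a wide range they become an equality.

**Theorem 3** (Informal, see Theorem 6). *The bounds of Theorem 2 hold when a user is added or removed. If $(e^\tau-1)(1-2p)\ge1$, then $q^*=p$.*

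We do not determine the exact worst-case size of $q^*-p$, which we show to be $O(p^2)$. We also leave open whether $q^*=p$ for all parameters in the unbounded setting.

### 1.1 Related Work

Amplification by sampling goes back to Kasiviswanathan et al. (2011). Balle et al. (2018) give tight bounds for independent sampling and for uniform sampling with and without replacement. Schuchardt et al. (2024) extend their coupling method to mechanism-specific bounds. Unequal rates are analyzed by Jorgensen et al. (2015), Fay et al. (2023) and Dong and Ge (2026), in each case with independent inclusions.

The closest work on dependent inclusions is by Bun et al. (2022); see also the survey of Drechsler and Bailie (2024). Bun et al. show that cluster sampling can give almost no amplification and that data-dependent designs can degrade privacy. For sampling proportional to size, they show that the largest inclusion probability limits the amplification. They also point out a further source of leakage, namely the influence of one record on the inclusion probabilities of the others. Fay et al. avoid this influence by sampling independently. Our results bound it for the two standard fixed-size samplers. To our knowledge, no bound approaching (1) was known for either sampler with unequal weights. Cohen et al. (2021) study a different problem, the private release of a weighted sample of keys.

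Both samplers are instances of *order sampling* (Rosén, 1997). Priority sampling is due to Ohlsson (1998) and Duffield et al. (2007). The random-key form of successive sampling also underlies weighted reservoir sampling (Efraimidis and Spirakis, 2006). The correlation condition in Theorem 1 is the *weak negative regression* of Qiu and Singla (2022), who introduced it for submodular optimization. It holds for negatively associated designs, such as Sampford's (Brändén and Jonasson, 2012). Alexander (1989) discovered that successive sampling can have positively correlated inclusions. Our Corollary 2 limits the extent of this phenomenon.

## 2 Overview of Techniques

### 2.1 Amplification in Bounded PDP

**Lower bound.** An output of a private mechanism reweights the possible samples. We show that the worst reweightings for user $i$ are increasing functions of the rest of the sample that grow by at most $e^\tau$ per element. The effective rate is the largest probability of including $i$ under such a reweighting.

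**Upper bound.** Give each user an independent clock, and sample the first $m$ users whose clocks ring. Set aside the protected user, whose clock has distribution function $F$. Among the others, let $R$ be the first $m-1$ users, $A$ the first $m$, and $t$ the time of the $m$-th ring. The protected user enters with probability $F(t)$ and displaces the last member of $A$. We prove two inequalities:

$$\mathbb E[G(R)F(t)]\le \mathbb E[G(A)]\,\mathbb E[F(t)]\quad\text{for increasing }G,\qquad\qquad \mathbb E[F(t)\mid A]\le 2\,\mathbb E[F(t)].$$

The first says that any positive correlation between $G(A)$ and $F(t)$ is offset by deleting the last member of $A$. It gives the correct leading term $p$, and we prove it by induction on the first ring.

The second says that even full knowledge of $A$ at most doubles the chance of inclusion. It makes the result uniform in $\tau$. To prove it, we run the conditioned clocks of $A$ against a fresh copy of their competitors. This splits the waiting time into two parts, each of which contributes at most $\mathbb E[F(t)]$.

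### 2.2 Amplification in Unbounded PDP

When the protected user is absent, the sample is exactly $A$. The first inequality then gives one direction of the privacy guarantee with no loss. The second gives the other direction with no loss when $(e^\tau-1)(1-2p)\ge1$.

## 3 Preliminaries

### 3.1 Notations

A dataset consists of finitely many users $j$ with records $x_j$. For lower bounds we take the record space to be $\mathbb R$. For a set $B$ of users, $x_B$ is the multiset of their records. Throughout, $\tau>0$ and $c=e^\tau-1$.

A real function $G$ on the $(m-1)$-subsets and $m$-subsets of a set is *increasing* if $G(B)\le G(B\cup\{j\})$ whenever $|B|=m-1$ and $j\notin B$. It is *admissible* if, in addition, it is positive and $G(B\cup\{j\})\le e^\tau G(B)$.

### 3.2 Order Sampling

A *clock* is a positive random variable $T$ with a density $f$. Its *hazard rate* is $f(s)/\Pr(T>s)$, defined where the denominator is positive. A clock is *regular* if its density is nonincreasing on $(0,\infty)$ and its hazard rate is nondecreasing.

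**Definition 1** (Order sampler). Each user $j$ has a weight $w_j>0$, which may depend on that user's identity and record. Draw i.i.d. clocks $\xi_j$, put $T_j=\xi_j/w_j$, and let $S$ consist of the $m$ users with the smallest $T_j$. The sampler returns $x_S$. It is *regular* if the $\xi_j$ are regular.

Exponential clocks of rate one give successive sampling, and uniform clocks on $[0,1]$ give priority sampling. Both are regular.

The clock values and the order of selection remain secret. A mechanism that expects an ordered input receives the sample in a fresh, uniformly random order.

### 3.3 Differential Privacy and the Effective Rate

Two random outputs are $(\varepsilon,\delta)$-*indistinguishable* if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism $\mathcal M$ on multisets of size $m$ is $(\tau,\delta)$-DP if its outputs on inputs differing in one record are $(\tau,\delta)$-indistinguishable. We omit $\delta$ when it is zero.

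Bounded $\boldsymbol\varepsilon$-PDP requires $\varepsilon_i$-indistinguishability when the record of user $i$ changes. Unbounded $\mathcal E$-PDP requires $\mathcal E(u)$-indistinguishability when user $u$ is added or removed.

Call a positive measurable function $g$ on multisets of size $m$ *smooth* if $g(Z)\le e^\tau g(Z')$ whenever $Z$ and $Z'$ differ in one record. Any two values of such a function are within a factor $e^{m\tau}$.

**Definition 2** (Effective rate). Let $Z$ and $Z'$ be the samples drawn from two neighboring datasets. Their effective rate $q^*$ is the least $q\ge0$ such that every smooth $g$ satisfies

$$\mathbb E g(Z)\le(1+cq)\,\mathbb E g(Z')\quad\text{and}\quad \mathbb E g(Z')\le(1+cq)\,\mathbb E g(Z).$$

The following standard observation justifies the definition.

**Lemma 1.** *If $q\ge q^*$ and $\mathcal M$ is $(\tau,\delta)$-DP, then $\mathcal M(Z)$ and $\mathcal M(Z')$ are $(\log(1+cq),q\delta)$-indistinguishable. If $0\le q<q^*$, this fails for some $\tau$-DP mechanism.*

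*Proof.* For an event $E$, the function $g(Z)=\Pr(\mathcal M(Z)\in E)+\delta/c$ is smooth or identically zero. Substituting it in Definition 2 gives the first claim.

Conversely, take a smooth $g$ violating Definition 2 for $q$, and rescale it so that $g\le1/2$. Let $\mathcal M(Z)$ output $1$ with probability $g(Z)$ and $0$ otherwise. For $Z_1,Z_2$ differing in one record,

$$e^\tau g(Z_2)-g(Z_1)\le(e^\tau-e^{-\tau})/2\le c,$$

so $1-g(Z_1)\le e^\tau(1-g(Z_2))$. Thus $\mathcal M$ is $\tau$-DP, and the output $1$ violates the guarantee. ∎

## 4 Amplification Under the Bounded PDP Setting

In this section the users are $[n]=\{1,\dots,n\}$, with $n>m$. Section 4.1 computes the effective rate of an arbitrary design and derives lower bounds. Section 4.2 proves the two inequalities, and Section 4.3 applies them.

### 4.1 Lower Bound

A *public design* is a distribution of an $m$-subset $S\subseteq[n]$ that does not depend on the records. Write $p_i=\Pr(i\in S)$. Let $q_i^*$ be the supremum of the effective rates over pairs of datasets differing in record $i$.

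**Theorem 4.** *For every public design,*

$$q_i^*=\sup_G\ \frac{\mathbb E\big[G(S\setminus\{i\})\,\mathbf 1\{i\in S\}\big]}{\mathbb E\big[G(S\setminus\{i\})\big]},\tag{2}$$

*where $G$ ranges over admissible functions on subsets of $[n]\setminus\{i\}$. Consequently $p_i\le q_i^*\le e^{(m-1)\tau}p_i$. Moreover, $q_i^*=p_i$ if and only if*

$$\operatorname{Cov}\big(\mathbf 1\{i\in S\},\,G(S\setminus\{i\})\big)\le0\quad\text{for every increasing }G.\tag{3}$$

*Proof.* Fix datasets $x,x'$ differing at $i$ and a smooth $g$. For sets $B$ of other users, define

$$G(B)=\inf\{g(Z): Z\supseteq x_B,\ |Z|=m\}.\tag{4}$$

If $|B|=m$, then $G(B)=g(x_B)$. If $|B|=m-1$, any two completions of $x_B$ differ in at most one record, so

$$G(B)\le g(Z)\le e^\tau G(B)\quad\text{for every completion }Z\text{ of }x_B.\tag{5}$$

Hence $G$ is admissible, $\mathbb Eg(x'_S)\ge\mathbb EG(S\setminus\{i\})$, and

$$\mathbb Eg(x_S)-\mathbb Eg(x'_S)\le c\,\mathbb E\big[G(S\setminus\{i\})\mathbf 1\{i\in S\}\big].$$

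This proves "$\le$" in (2).

For the converse, let $G$ be admissible. We can pass from any $B'$ to any $B$ in its domain by alternately deleting elements of $B'\setminus B$ and inserting elements of $B\setminus B'$. Therefore

$$G(B)\le e^{\tau|B\setminus B'|}G(B').\tag{6}$$

Give each user $j\ne i$ the record $j$. Let $x_i=\ast$ and $x_i'=\circ$ be two further values. Set $g(B)=G(B)$ for $|B|=m$. For $|B|=m-1$, set

$$g(B\cup\{\circ\})=G(B),\qquad g(B\cup\{\ast\})=e^\tau G(B).$$

By (6), these finitely many values satisfy $g(Z)\le e^{\tau d(Z,Z')}g(Z')$, where $d(Z,Z')=|Z\setminus Z'|$ is the replacement distance. Indeed, an extra factor $e^\tau$ arises only when $\ast\in Z\setminus Z'$, and then $\ast$ contributes one to the distance. The usual Lipschitz extension $Z\mapsto\min_{Z'}e^{\tau d(Z,Z')}g(Z')$ is therefore smooth and agrees with these values. For this function, $\mathbb Eg(x_S)/\mathbb Eg(x_S')$ equals $1$ plus $c$ times the ratio in (2). This proves (2).

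Taking $G=1$ gives $q_i^*\ge p_i$. By (6), $G(B)\le e^{(m-1)\tau}\min G$ when $|B|=m-1$, which gives the upper bound. Finally, (2) shows that $q_i^*=p_i$ exactly when the covariance in (3) is nonpositive for all admissible $G$. If $G$ is merely increasing, then $1+\eta G$ is admissible for small $\eta>0$, so the two conditions agree. ∎

Condition (3) does not involve $\tau$, so a design satisfies (1) for one privacy level exactly when it does so for all of them. The positive correlation found by Alexander (1989) rules this out for successive sampling. A small example covers both samplers.

**Proposition 1.** *Take $n=5$, $m=3$ and weights $(w,w,1,1,1)$. For sufficiently large $w$, both successive sampling and priority sampling have $q_1^*>p_1$ for every $\tau>0$.*

*Proof.* Users $1$ and $2$ are both excluded if their clocks exceed $1/(2w)$ and the other three clocks do not. Thus $\Pr(1,2\notin S)=\Omega(w^{-3})$. User $1$ is excluded only if at least two unit-weight users ring earlier, so

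$$\Pr(1\notin S)\le 3\,\mathbb E[\xi_1^2]/w^2=O(w^{-2}).$$

The same bound holds for user $2$. For large $w$, the two inclusions are therefore positively correlated. This violates (3) with $G(B)=\mathbf 1\{2\in B\}$. ∎

In every order sampler, changing one clock changes at most one member of the sample. The next example shows that this property alone does not give a rate close to $p_i$.

**Proposition 2.** *Let $\log\xi_j$ be standard Gaussian. For every $m\ge2$ and $\tau>0$, the supremum of $q_i^*/p_i$ over $n$ and public weights is $e^{(m-1)\tau}$.*

*Proof.* Take a set $H$ of $m-1$ users of weight $e$, another $N$ users of weight $1$, and user $i$ of weight $e^{-\theta}$. Write $L=\log T_i$, and let $\bar\Phi$ be the Gaussian tail function.

Let $E$ be the event that $i$ rings before all unit-weight users. Then $E$ implies $i\in S$. Given $E$, the density of $L$ is proportional to $e^{\theta x}e^{-x^2/2}\bar\Phi(x)^N$. For fixed $N$, it follows that $L\to\infty$ in conditional probability as $\theta\to\infty$.

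If $i\in S$ and $H\not\subseteq S$, then $i$ precedes some set of $N$ users that meets $H$. A union bound gives

$$\Pr(i\in S,\ H\not\subseteq S)\le\binom{N+m-1}{N}\Pr(E)\ \mathbb E\left[\frac{\bar\Phi(L+1)}{\bar\Phi(L)}\,\middle|\,E\right]=o(p_i).$$

For the admissible function $G(B)=e^{\tau|B\cap H|}$, the numerator of (2) is thus $(1-o(1))e^{(m-1)\tau}p_i$. The denominator is at most $1+e^{(m-1)\tau}\Pr(S\cap H\ne\emptyset)$. This tends to $1$ as $N\to\infty$, uniformly in $\theta$, because a member of $H$ is sampled only if fewer than $m$ unit-weight users precede it. Let $\theta\to\infty$ and then $N\to\infty$. ∎

### 4.2 Two Inequalities for Order Sampling

Let $V$ be a finite set of at least $m$ users with independent clocks $T_j$, densities $f_j$ and hazard rates $\lambda_j$. Let $R$ and $A$ be the first $m-1$ and the first $m$ users of $V$, and let $t$ be the time of the $m$-th ring.

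Let $F:[0,\infty)\to[0,1]$ be continuous, nondecreasing and concave, with $F(0)=0$. We write $F'$ for its right derivative. The distribution function of a regular clock has these properties.

**Lemma 2.** *If all hazard rates are nondecreasing, then every increasing $G$ satisfies*

$$\mathbb E[G(R)F(t)]\le\mathbb E[G(A)]\ \mathbb E[F(t)].$$

*Proof.* We use induction on $m$. For $m=1$ we have $R=\emptyset$, and the claim follows from $G(\emptyset)\le\mathbb EG(A)$.

Let $m\ge2$. Let $t_1$ be the time of the first ring and $J$ the user who rings. Put $\Psi(s)=\Pr(t_1>s)$, and work on the interval where $\Psi>0$.

Let $a(s)$, $b(s)$ and $\mu(s)$ be the expectations of $G(A)$, $G(R)$ and $F(t)$, respectively, given $t_1>s$. Note that $a\ge b$. Let $a_j(s)$ and $\mu_j(s)$ be the expectations of $G(A)$ and $F(t)$ given $(t_1,J)=(s,j)$.

*Step 1: two comparisons.* The law given $(t_1,J)=(s,j)$ is obtained from the law given $t_1>s$ by resetting $T_j$ to $s$. Resetting does not increase $t$, and the new $A$ contains the old $R$. Hence

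$$\mu_j(s)\le\mu(s),\qquad a_j(s)\ge b(s).\tag{7}$$

Since hazard rates are nondecreasing, the remaining time on a clock that has survived to $s+h$ is stochastically at most the remaining time on one that has survived to $s$. Consequently, $t$ given $t_1>s+h$ is stochastically at most $t+h$ given $t_1>s$. For $t\ge s$, concavity gives $F(t+h)-F(t)\le F(s+h)-F(s)$. Therefore

$$\mu(s+h)-\mu(s)\le F(s+h)-F(s).\tag{8}$$

*Step 2: the covariance due to the first ring.* We use the standard covariance formula for a jump process, which can be derived directly here. The pair $(t_1,J)$ has density $\Psi(s)\lambda_j(s)$. Thus $\Psi$, $\Psi a$ and $\Psi\mu$ are absolutely continuous, with derivatives $-\Psi\sum_j\lambda_j$, $-\Psi\sum_j\lambda_ja_j$ and $-\Psi\sum_j\lambda_j\mu_j$. Almost everywhere, it follows that

$$a'=\sum_j\lambda_j(a-a_j),\qquad \mu'=\sum_j\lambda_j(\mu-\mu_j),$$

$$(\Psi a\mu)'=\Psi\sum_j\lambda_j\big[(a-a_j)(\mu-\mu_j)-a_j\mu_j\big].$$

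The functions $a$ and $\mu$ are bounded, and $\Psi$ decreases from $1$ to $0$. Integrating, and then using (7) and (8), we obtain

$$
\begin{aligned}
\mathbb E[a_J(t_1)\mu_J(t_1)]-a(0)\mu(0)
&=\int\Psi\sum_j\lambda_j(a-a_j)(\mu-\mu_j)\,ds\\
&\le\int\Psi\,(a-b)\,\mu'\,ds\\
&\le\int\Psi\,(a-b)\,F'\,ds\\
&=\mathbb E\big[(G(A)-G(R))F(t_1)\big].
\end{aligned}\tag{9}
$$

The last equality uses $\Psi(s)(a(s)-b(s))=\mathbb E[(G(A)-G(R))\mathbf 1\{t_1>s\}]$.

*Step 3: induction.* Given $(t_1,J)=(s,j)$, the remaining times $T_k-s$, for $k\ne j$, are independent and have nondecreasing hazard rates. Apply the induction hypothesis to them, with sample size $m-1$ and the functions $G(\cdot\cup\{j\})$ and $F(s+\cdot)-F(s)$. It gives

$$\mathbb E\big[G(R)(F(t)-F(s))\mid t_1=s,J=j\big]\le a_j(s)\big(\mu_j(s)-F(s)\big).$$

Averaging over $(s,j)$ and rearranging,

$$\mathbb E[G(R)F(t)]\le\mathbb E[a_J(t_1)\mu_J(t_1)]-\mathbb E\big[(G(A)-G(R))F(t_1)\big].$$

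By (9), the right side is at most $a(0)\mu(0)$, as required. ∎

**Lemma 3.** *If all clocks are regular, then every $m$-subset $B\subseteq V$ satisfies*

$$\mathbb E[F(t)\mid A=B]\le2\,\mathbb E[F(t)].$$

*Proof.* Regular densities are positive near zero, so $\Pr(A=B)>0$. We may assume $B\ne V$. Let $Y=\min_{k\notin B}T_k$ and $Q(s)=\Pr(Y>s)$. On the interval $(0,y^*)$ where $Q>0$, the hazard rate $\lambda=\sum_{k\notin B}\lambda_k$ of $Y$ is positive and nondecreasing.

Form a hybrid system of clocks as follows. Draw $(X_j)_{j\in B}$ from the conditional law of $(T_j)_{j\in B}$ given $A=B$. Its density is proportional to

$$Q\big(\max_{j\in B}s_j\big)\prod_{j\in B}f_j(s_j).\tag{10}$$

Independently, draw fresh unconditioned clocks $(T_k)_{k\notin B}$. Let $X=\max_{j\in B}X_j$, and let $\sigma$ be the time of the $m$-th ring in the hybrid system. Then $\sigma\le X<y^*$, and $X$ has the law of $t$ given $A=B$. It suffices to prove

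$$\mathbb EF(\sigma)\le\mathbb EF(t)\qquad\text{and}\qquad\mathbb E[F(X)-F(\sigma)]\le\mathbb EF(\sigma).\tag{11}$$

*Step 1: the time up to $\sigma$.* In the original system, given $A=B$ and $Y=y$, the clocks of $B$ are independent and each is conditioned to be below $y$. They can therefore be coupled coordinatewise below independent unconditioned clocks. Averaging over $y$ shows the same for $(X_j)_{j\in B}$. Order statistics are monotone, so $\sigma$ is stochastically at most $t$. This proves the first inequality in (11).

*Step 2: the time after $\sigma$.* Let $C=\{j\in B:X_j>\sigma\}$. Exactly $m$ hybrid clocks have rung by time $\sigma$, so

$$|C|=\#\{k\notin B:T_k\le\sigma\}.\tag{12}$$

If $C$ is empty, then $X=\sigma$. Otherwise, condition on $C$ and on all clocks outside $C$. This determines $\sigma$, and it constrains the clocks in $C$ only to exceed $\sigma$.

Write $(X_j-\sigma)_{j\in C}=r\omega$, where $r=X-\sigma$ and $\max_j\omega_j=1$. By (10), the density of $r$ given also $\omega$ is proportional to

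$$r^{|C|-1}e^{-\lambda(\sigma)r}\cdot\Big[e^{\lambda(\sigma)r}Q(\sigma+r)\prod_{j\in C}f_j(\sigma+r\omega_j)\Big].$$

The bracket is nonincreasing in $r$, because $\lambda$ is nondecreasing and each $f_j$ is nonincreasing. Thus $r$ is stochastically at most a gamma variable of shape $|C|$ and rate $\lambda(\sigma)$. Its conditional mean is at most $|C|/\lambda(\sigma)$.

The function $\chi=F'/\lambda$ is nonincreasing. By concavity of $F$ and (12),

$$\mathbb E[F(X)-F(\sigma)]\le\mathbb E[F'(\sigma)(X-\sigma)]\le\mathbb E\big[|C|\chi(\sigma)\big]\le\sum_{k\notin B}\mathbb E\big[\chi(T_k)\mathbf 1\{T_k\le\sigma\}\big].\tag{13}$$

*Step 3: summing over the competitors.* For $k\notin B$, let $\sigma_k$ be the time of the $m$-th hybrid ring when $k$ is omitted. It is independent of $T_k$, and $\sigma_k\le X<y^*$. Almost surely, $T_k\le\sigma$ if and only if $T_k<\sigma_k$. Also, $T_k>s$ and $\sigma_k>s$ together imply $\sigma>s$. The $k$-th term in (13) therefore equals

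$$\int_0^{y^*}\chi(s)\lambda_k(s)\Pr(T_k>s)\Pr(\sigma_k>s)\,ds\ \le\ \int_0^{y^*}\chi(s)\lambda_k(s)\Pr(\sigma>s)\,ds.$$

Summing the right side over $k$ gives $\int_0^{y^*} F'(s)\Pr(\sigma>s)\,ds=\mathbb EF(\sigma)$. This proves the second inequality in (11). ∎

### 4.3 Upper Bound

Put $\kappa=\min\{1,e^\tau-1\}$ and

$$\bar q(p)=\frac{p}{\max\{p,\ 1-\kappa p\}}\ \le\ \min\Big\{1,\frac p{1-p}\Big\}.$$

**Theorem 5.** *Use a regular order sampler, such as successive sampling or priority sampling. Let $D$ and $D'$ differ in one user, whose record and weight may both change. Let $p$ be the larger of that user's two inclusion probabilities. Then $q^*\le\bar q(p)$.*

*In particular, the outputs of any $(\tau,\delta)$-DP mechanism on the two samples are*

$$\big(\log(1+\bar q(p)(e^\tau-1)),\ \bar q(p)\,\delta\big)\text{-indistinguishable}.$$

*Proof.* Let $V$ consist of the other users, and define $R,A,t$ as in Section 4.2. The protected user's clock has distribution functions $F_D$ and $F_{D'}$ in the two datasets. The one with the larger weight dominates the other pointwise. Call it $F$, so that $p=\mathbb EF(t)$.

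Couple the samples $Z,Z'$ by using the same clocks on $V$ and one independent uniform variable $U$ on $[0,1]$. The protected user enters $Z$ if $U\le F_D(t)$, and enters $Z'$ if $U\le F_{D'}(t)$. When $U>F(t)$, both samples equal $x_A$. In every case, both contain $x_R$.

Fix a smooth $g$, define $G$ by (4), and put

$$a=\mathbb EG(A),\qquad v=\mathbb E[G(R)F(t)],\qquad z=\mathbb E[G(A)(1-F(t))].$$

By (5),

$$\mathbb Eg(Z),\ \mathbb Eg(Z')\in[\,z+v,\ z+e^\tau v\,].\tag{14}$$

Their ratio, in either order, is thus at most $1+cv/(z+v)$. Lemma 2, admissibility of $G$, and Lemma 3 give, respectively,

$$v\le pa,\qquad a-z\le e^\tau v,\qquad a-z\le2pa.\tag{15}$$

Hence $z\ge(1-(1+\kappa)p)a$. If $(1+\kappa)p<1$, then

$$\frac v{z+v}\le\frac{p}{1-(1+\kappa)p+p}=\frac p{1-\kappa p}=\bar q(p).$$

Otherwise $\bar q(p)=1$, and the bound is immediate. The last assertion follows from Lemma 1. ∎

We can now replace diffusion by a sampler that uses no placeholders.

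**Corollary 1.** *Given positive budgets $\boldsymbol\varepsilon$, put*

$$w_i=\min\Big\{1,\frac{e^{\varepsilon_i}-1}{e^\tau-1}\Big\},\qquad W=\sum_iw_i,\qquad w_{\max}=\max_iw_i.$$

*If $m\le W/(1+2w_{\max})$, then successive or priority sampling with these weights, followed by any $\tau$-DP mechanism, is $\boldsymbol\varepsilon$-PDP. No public design with $m>W$ has this property.*

*Proof.* For both samplers, the clock of user $j$ has hazard rate at least $w_j$ and distribution function at most $w_js$. Omit user $i$. Until the $m$-th ring, the total hazard rate of the remaining clocks is at least $W-mw_{\max}$. Therefore

$$p_i\le w_i\,\mathbb Et\le\frac{mw_i}{W-mw_{\max}},\qquad \bar q(p_i)\le\frac{mw_i}{W-2mw_{\max}}\le w_i.$$

Theorem 5 gives the first claim. Conversely, Theorem 4 and Lemma 1 force $p_i\le w_i$ for every $i$, and $\sum_ip_i=m$. ∎

Here $W$ is the expected number of records that diffusion keeps at the largest permitted rates. If the records are i.i.d., the sample in Corollary 1 consists of exactly $m$ i.i.d. records. Any DP estimator, including one for a Gaussian mean, then keeps its $m$-sample accuracy guarantee without modification.

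The same inequalities give an approximate form of negative dependence that does not refer to privacy.

**Corollary 2.** *For a regular order sampler and any upward-closed family $\mathcal U$ of subsets of $[n]\setminus\{i\}$,*

$$\Pr\big(i\in S\ \big|\ S\setminus\{i\}\in\mathcal U\big)\le\frac{p_i}{1-p_i},$$

*whenever the conditioning event has positive probability.*

*Proof.* We may assume $p_i<1/2$. Define $a,v,z$ as above with $G=\mathbf 1_{\mathcal U}$. The conditional probability is $v/(z+v)$. Lemmas 2 and 3 give $v\le p_ia$ and $z\ge(1-2p_i)a$. ∎

## 5 Amplification Under the Unbounded PDP Setting

We now compare a dataset $D$ with $D\cup\{u\}$. In Sections 5.1 and 5.2, $D$ has at least $m$ users, and $p$ is the inclusion probability of $u$ in the larger dataset. The bounds depend on the pair through $p$, which the sampler never needs to compute or release.

### 5.1 Lower Bound

Suppose that the record of $u$ does not occur in $D$. Let $g(Z)=e^\tau$ if $Z$ contains this record, and $g(Z)=1$ otherwise. This function is smooth, and its expectations on the two samples are $1+cp$ and $1$. Hence $q^*\ge p$ for every sampler.

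### 5.2 Upper Bound

**Theorem 6.** *Use a regular order sampler, and let $Z^+$ and $Z^-$ be the samples from $D\cup\{u\}$ and $D$.*

1. *The effective rate is at most $\bar q(p)$.*
2. *Every smooth $g$ satisfies $\mathbb Eg(Z^+)\le(1+cp)\,\mathbb Eg(Z^-)$.*
3. *If $c(1-2p)\ge1$, the effective rate is at most $p$. It equals $p$ if, in addition, the record of $u$ does not occur in $D$.*

*Proof.* An absent user behaves like one whose clock never rings. The proof of Theorem 5 therefore applies with the smaller distribution function identically zero. This gives the first claim.

In the notation of that proof, $\mathbb Eg(Z^-)=a$. Since $G(R)\le G(A)$, we have $z+v\le a$. By (14) and (15),

$$\mathbb Eg(Z^+)\le z+v+cv\le(1+cp)a,$$

which is the second claim.

When $u$ is sampled, $Z^+$ differs from $x_A$ in at most one record. Using the last inequality in (15),

$$\mathbb Eg(Z^+)\ge z+e^{-\tau}(a-z)\ge\Big(1-\frac{2cp}{1+c}\Big)a.$$

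The right side is at least $a/(1+cp)$ exactly when $2(1+cp)\le1+c$, that is, when $c(1-2p)\ge1$. Together with the second claim and Section 5.1, this proves the third. ∎

### 5.3 Two-Stage Sampling

Unbounded PDP must also hold on datasets with fewer than $m$ users, so a fixed-size sampler needs some padding. Consider the two-stage scheme that appears in the error analysis of Dong and Ge (2026). First keep each user $j$ independently with probability $r_j$. Then choose $m$ survivors uniformly. If fewer than $m$ survive, we keep them all and pad with placeholders.

The first stage alone gives the usual guarantee. The rate of the second stage is random and may be correlated with the output. We show that the two rates nevertheless multiply, with no additive $\delta$.

**Corollary 3.** *For a positive privacy function $\mathcal E$, let $r_j=\min\{1,(e^{\mathcal E(j)}-1)/c\}$. Two-stage sampling followed by a $\tau$-DP mechanism is $\mathcal E$-PDP. Moreover, for nonempty $D$, put*

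$$\rho=\sum_{j\in D}r_j,\qquad y=c\,r_u\,\frac m\rho.$$

*If $y<1$, the outputs on $D$ and $D\cup\{u\}$ are $\log\frac1{1-y}$-indistinguishable.*

*Proof.* Give user $j$ a uniform clock on $[0,1/r_j]$, and call $j$ a survivor if it rings by time $1$. Given the survivors, their clocks are i.i.d., so the first $m$ of them form a uniform subset. This realizes the two-stage scheme.

Fix a smooth $g$. Adding a survivor changes at most one record of the padded sample. Conditioning on whether $u$ survives therefore gives

$$1-r_u+r_ue^{-\tau}\le\frac{\mathbb Eg(Z^+)}{\mathbb Eg(Z^-)}\le1+cr_u.$$

The left side is at least $1/(1+cr_u)$ by convexity of $s\mapsto1/s$. Since $1+cr_u\le e^{\mathcal E(u)}$, this proves $\mathcal E$-PDP.

For the second claim, add $m$ placeholder users with independent uniform clocks on $[1,1+\eta]$, and sample the first $m$ users to ring. All hazard rates are nondecreasing, and the clock of $u$ has a concave distribution function. Thus Lemma 2 applies, and (14) and the first two inequalities in (15) remain valid. If $p_\eta$ is the inclusion probability of $u$, they give

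$$(1-cp_\eta)a\le a-cv\le z+v\le\mathbb Eg(Z^+)\le(1+cp_\eta)a,\qquad a=\mathbb Eg(Z^-).$$

As $\eta\to0$, the sample distributions converge to those of the two-stage scheme. If $N$ is the number of survivors in $D$, then

$$\lim_{\eta\to0}p_\eta=r_u\,\mathbb E\min\Big\{1,\frac m{N+1}\Big\}\le r_um\int_0^1\mathbb E[s^N]\,ds\le r_um\int_0^1e^{-\rho(1-s)}ds\le\frac{r_um}\rho.$$

Hence $1-y\le\mathbb Eg(Z^+)/\mathbb Eg(Z^-)\le1+y$ for the two-stage scheme. Since $1+y\le1/(1-y)$, Lemma 1 completes the proof. ∎
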